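# Tight Rates for PL Functions in Decentralized Stochastic Optimization With Communication Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network of $m$ nodes minimizes a smooth Polyak-Łojasiewicz (PL) function with condition number $\kappa=L/\mu$ by exchanging estimates over noisy links. For this problem, Mukherjee and Chakraborty (2025) obtained an $O(\log(K)/\sqrt K)$ error at a prescribed iteration $K$. We give an algorithm that also transmits only estimates, computes gradients in an $O(\theta)$ fraction of the iterations, and has error**

$$O\left(\frac{\kappa\sigma_g^2}{\mu m\theta t}+\frac{\kappa L\sigma_c^2\log m}{t}\right)$$

**at every sufficiently large iteration $t$ on every connected graph. Here $\sigma_g^2$ and $\sigma_c^2$ bound the gradient and communication noise variances. On the path graph we prove a matching lower bound for arbitrary update rules, including the factors $\kappa$ and $\log m$. For a prescribed accuracy $\epsilon$, the algorithm needs $O(1/\epsilon)$ gradients and $O(\log(1/\epsilon))$ communication rounds, in place of $O(\log(1/\epsilon)/\epsilon)$ and $O(\log^2(1/\epsilon)/\epsilon^2)$.**

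***Index Terms*—Decentralized optimization, communication noise, PL condition, lower bounds.**

## I. Introduction

We study the minimization of $f=(1/m)\sum_if_i$ by $m$ nodes, each of which samples gradients of its own $f_i$ and observes its neighbours' estimates through zero-mean noise.

Combining noisy consensus with gradient descent gives an $O(1/\sqrt t)$ rate under strong convexity [3]. Using the skipping technique of [2], the authors of [1] showed that PL functions can be minimized with $O(\log(1/\epsilon)/(m\epsilon))$ gradients per node and $O(\log^2(1/\epsilon)/(m\epsilon^2))$ rounds. Gradient tracking is faster [4], [5]. The best rate we know of is the $O(1/t)$ rate of [5], which requires strong convexity, Lipschitz sample gradients and auxiliary messages. For averaging over discrete channels, coding gives exponential convergence [6], [7]. These works leave open what communication noise must cost in terms of the conditioning and the network size.

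We answer this question for the worst-case network. Theorem 1 gives the bound in the abstract, whose leading terms involve neither the spectral gap nor the heterogeneity of the $f_i$. Corollary 1 matches the centralized gradient lower bound of [8] with logarithmically many rounds. Theorem 2 shows that every protocol reaching accuracy $\epsilon$ on a path accumulates an error of $\Omega(\kappa L\sigma_c^2\log m\log(1/\epsilon))$ along the way. Thus, at the optimal rate, adding nodes reduces the effect of gradient noise linearly but can increase the effect of communication noise logarithmically.

Several ingredients are borrowed. The algorithm uses tree codes [9] in their linear form [10], signalling through the state [11], zooming and differential quantization [12], [13], and a step-size rule in the style of [14]. The hard functions adapt the chains of [15]–[17]. The hard noise draws on the replica arguments of [18] and on Peierls' domain-wall counting. The closest logarithmic lower bound we know of is [18], for an interactive coding task on a cycle.

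**Notation.** $\|\cdot\|$ is the Euclidean norm and logarithms are natural. The constants $c,C>0$ are absolute and may change between occurrences. From here on, so are those hidden in $O$, $\Omega$ and $\Theta$.

## II. Problem Description and Algorithm Overview

The $m\ge2$ nodes form a connected undirected graph and start from $x_i(0)=0\in\mathbb R^d$. At iteration $t$, node $i$ may compute one stochastic gradient at $x_i(t)$, and each neighbour $j$ receives $x_i(t)+\mathbf n_{ij}(t)$.

A *protocol* specifies, for every $d$, each node's next estimate and its decision to compute a gradient. Both are arbitrary measurable functions of the node's observations and a random seed. An iteration is a *communication round* if some received vector is used. Let $\mathcal F_t$ contain the seed and everything preceding iteration $t$.

*Assumption 1:* Each $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2:* $f$ has minimum $f^*$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$.

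*Assumption 3:* Given $\mathcal F_t$, the gradient errors have mean zero and second moment at most $\sigma_g^2$, and are uncorrelated across nodes.

*Assumption 4:* $E[\mathbf n_{ij}(t)|\mathcal F_t]=0$ and $E[\|\mathbf n_{ij}(t)\|^2|\mathcal F_t]\le\sigma_c^2$, where $\sigma_c>0$.

These are the conditions used in the analysis of [1], with the conditioning made explicit and the bound on gradient disagreement dropped. Let $\mathcal P(\Delta)$ be the class of such instances, in any dimension, with $f(0)-f^*\le\Delta$ and $\max_i\|\nabla f_i(0)\|^2\le2L\Delta$. Every instance belongs to $\mathcal P(\Delta)$ for some $\Delta>0$. Following [1], with $\bar x$ the network average, we measure

$$\mathcal G(t)=\frac1m\sum_iE[f(x_i(t))-f^*],\qquad \mathcal E(t)=\max\Big\{\mathcal G(t),\ \frac Lm\sum_iE\|x_i(t)-\bar x(t)\|^2\Big\}.$$

The algorithm uses two codes. Put $\gamma=1/(32\sqrt d)$, and let $[v]$ round each coordinate of $v$ toward zero to a multiple of $\gamma$. Then $\|[v]\|\le\|v\|$ and $\|[v]-v\|\le1/32$. Define

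$$\mathcal A=\{(w,o)\in\gamma\mathbb Z^d\times\mathbb Z:\ \|w\|\le3m^2,\ |o|\le m\}.$$

*Lemma 1:* There are a prime $p$ with $\log p=O(d\log m)$ and additive maps $\mathrm{Enc}_n:(\gamma\mathbb Z^d\times\mathbb Z)^{n+1}\to\mathbb Z_p$, $n\geq0$, with the following property. If two sequences over $\mathcal A$ first differ at position $\ell$, then for every $n\ge\ell$ their encodings differ in more than half of the positions $\ell,\dots,n$.

*Proof:* Identify $(w,o)$ with the integer vector $(w/\gamma,o)$. Differences of symbols lie in the set $\{\|w\|\le6m^2,|o|\le2m\}$, whose size we call $M$. On this set $\|w/\gamma\|_1\le192m^2d$, so $M\le(4m+1)2^d\binom{193m^2d}{d}$ and $\log M=O(d\log m)$. Choose a prime $p\in(16M^2,32M^2]$. All coordinates are smaller than $M$ in magnitude, so nonzero differences remain nonzero modulo $p$.

Draw $\alpha_0,\alpha_1,\dots$ independently and uniformly from $\mathbb Z_p^{d+1}$, and set $\mathrm{Enc}_n(v_0,\dots,v_n)=\sum_{\ell\le n}\langle\alpha_{n-\ell},v_\ell\rangle$. A difference sequence of length $j$ with nonzero first entry has independent uniform code symbols. At least half of them vanish with probability at most $2^jp^{-j/2}$. Since $\sum_{j\ge1}(2M/\sqrt p)^j<1$, some choice of the $\alpha_j$ works for all such sequences. ∎

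*Decoding* a received sequence means choosing an admissible input sequence whose encoding is nearest in Hamming distance.

Next, set $\Lambda=10^4$ and

$$b=\lceil\max\{8\log(p)/d,\ 16\log(8m\Lambda^8)\}\rceil=O(\log m).$$

By Hoeffding's inequality, a Hamming ball of radius $bd/4$ covers at most a fraction $\exp(-bd/8)$ of $\{\pm1\}^{d\times b}$. We can therefore greedily assign to the elements of $\mathbb Z_p$ sign matrices at pairwise distance greater than $bd/4$.

A node with reference point $\hat z$ *signals* an element with repetition $\rho$ as follows. For each column $v$ of its matrix, the node spends $2\rho$ iterations at

$$x_i(t)=\hat z+(-1)^t\,4\sigma_cv/\sqrt{d\rho}.\tag{1}$$

The receiver averages $(-1)^t$ times the received vectors, which cancels $\hat z$. It then takes signs and selects the nearest matrix.

*Lemma 2:* Given the past, a reception fails with probability at most $\exp(-b/16)$.

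*Proof:* For each column, the averaged noise has conditional second moment at most $\sigma_c^2/(2\rho)$. The fraction $\varphi\in[0,1]$ of wrong signs thus has conditional mean at most $1/32$. Since $\exp(\varphi)\le1+2\varphi$, the conditional mean of $\exp(\varphi)$ is at most $\exp(1/16)$. Failure requires the $b$ fractions to sum to at least $b/8$. Iterated conditioning and Markov's inequality give the claim. ∎

Fix a breadth-first spanning tree of depth $h$, with $m_\ell$ nodes at depth $\ell$. For parameters $\theta,T_n>0$, put

$$\beta=\exp\Big(\frac1{1032\kappa}\Big),\quad B_n=\lceil\theta\beta^n\rceil,\quad\underline s_n=\frac{\Lambda\sigma_g}{\sqrt{mB_n}},\quad\rho_{\ell,n}=\Big\lceil\frac{m_\ell T_n}{mb}\Big\rceil.$$

The root issues *commands* $(a_n,\iota_n)\in\mathcal A$ with $\|a_n\|\le1$ and $|\iota_n|\le1$. They determine points and scales through

$$z_{n+1}=z_n-\frac{s_na_n}{8L},\qquad s_{n+1}=2^{\iota_n}s_n,\tag{2}$$

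where $z_0=0$ and $s_0=\max\{\sqrt{2L\Delta},\underline s_0\}$.

---

**Algorithm 1** Gradient Descent With Signalling Through the Estimates

At the start of stage $n=0,1,\dots$, node $i$ applies (2) to its most recently decoded command sequence. This gives a reference point $\hat z_i$ and scales $\hat s_{i,0},\dots,\hat s_{i,n}$. The node holds $x_i(t)=\hat z_i$ throughout the stage, except while signalling. Nodes at depth $\ell$ signal simultaneously, with repetition $\rho_{\ell,n}$.

1. **Sample.** Node $i$ averages $B_n$ stochastic gradients into $g_i$ and forms $v_i=(g_i-\sum_{\ell<n}\hat s_{i,\ell}w_{i,\ell})/\hat s_{i,n}$. Its report $(w_{i,n},o_{i,n})$ is $([v_i],0)$ if $\|v_i\|\le3m$, and $(0,1)$ otherwise.
2. **Collect.** From depth $h$ upward, each node adds $\mathrm{Enc}_n$ of its reports to the symbols received from its children, and signals the sum to its parent. The root decodes its sums from stages $0,\dots,n$ into $(\hat w_\ell,\hat o_\ell)_{\ell\le n}\in\mathcal A^{n+1}$. It sets $y=\frac1m\sum_{\ell\le n}s_\ell\hat w_\ell$.
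3. **Decide.** The command is given by the first applicable rule:
   - (a) $(0,1)$ if $\hat o_n\ne0$;
   - (b) $([y/\|y\|],1)$ if $\|y\|\ge s_n/4$;
   - (c) $(0,-1)$ if $s_n\ge2\underline s_n$;
   - (d) $(0,0)$ otherwise.
4. **Distribute.** The root signals $\mathrm{Enc}_n$ of its commands, and this symbol is relayed down the tree. Each node decodes the entire command sequence afresh.

---

## III. Convergence Analysis

*Theorem 1:* For every instance in $\mathcal P(\Delta)$ and every iteration $t$ of stage $n$, Algorithm 1 satisfies

$$\mathcal E(t)\le C\left(\frac{\Delta}{\beta^{2n}}+\frac{\sigma_g^2}{\mu m\theta\beta^n}+\frac{L\sigma_c^2\log m}{T_n}\right).\tag{3}$$

The last term is absent during Step 1. If $\theta\le1$ and $T_n=\beta^n$, then for all $t\ge C\kappa bh\log(bh)$,

$$\mathcal E(t)\le C\left(\frac{\kappa^2\Delta}{t^2}+\frac{\kappa\sigma_g^2}{\mu m\theta t}+\frac{\kappa L\sigma_c^2\log m}{t}\right),\tag{4}$$

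and each node has computed at most $2\theta t+O(\kappa\log t)$ gradients by iteration $t$.

*Proof:* **Failures.** Let $\xi_n$ indicate that some reception fails in stage $n$. Put $\zeta_i=g_i-\nabla f_i(\hat z_i)$, and let $\chi_n$ indicate that $\|\frac1m\sum_i\zeta_i\|>s_n/32$ or $\max_i\|\zeta_i\|>ms_n/32$. Step 3 maintains $s_n\ge\underline s_n$. Conditionally on the start of the stage, Lemma 2 and Chebyshev's inequality give

$$P(\xi_n=1)\le\frac1{4\Lambda^8},\qquad P(\chi_n=1)\le\frac{2048\sigma_g^2}{mB_ns_n^2}\le\frac1{4\Lambda}.\tag{5}$$

Define $k_0=0$ and $k_{n+1}=\max\{0,k_n+8\xi_n-1\}$. In a stage without failures, all nodes receive the correct command symbol. By additivity, the root also receives the correct code symbol of the summed reports.

Suppose that a sequence decoded in stage $n-1$ is first wrong at position $n-j$. By Lemma 1, more than $j/4$ of the last $j$ received symbols are wrong, so

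$$k_n\ge\sum_{\ell=n-j}^{n-1}(8\xi_\ell-1)>j.\tag{6}$$

In particular, $k_n=0$ implies that all decodings in stage $n-1$ are correct.

For a wrongly decoded command sequence, the true and decoded states agree at stage $n-j$. Each point then moves by at most $2^js_{n-j}/(8L)\le4^js_n/(8L)$. Hence, in stage $n$,

$$\|\hat z_i-z_n\|\le4^{k_n}s_n/(4L).\tag{7}$$

**A potential function.** Let $q_{i,n}=\sum_{\ell<n}s_\ell w_{i,\ell}$, formed with the true scales, and define

$$H_n=\max\Big\{\|\nabla f(z_n)\|,\ \frac1m\max_i\|\nabla f_i(z_n)-q_{i,n}\|\Big\},\qquad W_n=s_n^2+\frac{H_n^4}{s_n^2},$$

$$\Phi_n=512L(f(z_n)-f^*),\qquad U_n=\Lambda^{k_n}W_n,\qquad V_n=\Phi_n+U_n.$$

We drop the index $n$ and mark stage $n+1$ by a prime. Whatever is decoded, $\|q_i'-q_i\|\le3ms$ and $\|z'-z\|\le s/(8L)$, so $H'\le H+25s/8$. Consequently,

$$W'\le4s^2+32(H^4+96s^4)/s^2\le4000W,\qquad\Phi'-\Phi\le64Hs+4s^2\le100W.$$

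Thus every stage satisfies

$$V'\le\Phi+\tfrac12\Lambda^{k'+1}W.\tag{8}$$

We claim that if $k=\xi=\chi=0$, then

$$V'\le\Phi+W/2+5\underline s^2.\tag{9}$$

In this case $k'=0$, all nodes use the true point and scales, and the root decodes correctly, so $y=\frac1m\sum_iq_i'$. A node with $o_i=0$ has $\|q_i'-g_i\|\le s/32$, and hence $\|\nabla f_i(z)-q_i'\|\le ms/16$.

Under rule (a), some node has $\|g_i-q_i\|>3ms$, so $H\ge2s$ and $H'\le H$. Therefore $W'\le4s^2+H^4/(4s^2)\le W/2$, while $\Phi'=\Phi$.

Under the other rules all $o_i$ vanish, so $\|y-\nabla f(z)\|\le s/16$. Under rule (b),

$$\langle\nabla f(z),a\rangle\ge\tfrac{31}{32}\|y\|-s/16\ge s/8,$$

and smoothness gives $\Phi'\le\Phi-4s^2$. Also $(H')^4\le(H+s/4)^4\le2H^4+s^4/2$, so $W'\le W/2+4s^2$.

Under rules (c) and (d), $\Phi'=\Phi$ and $(H')^4\le(5s/16)^4\le s^4/100$. Rule (c) gives $W'\le s^2/4+s^2/25\le W/2$. Rule (d) gives $W'\le1.01s^2\le5\underline s^2$. This proves (9).

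**Contraction.** In the remaining cases, (8) bounds $V'-\Phi$ by

- $U/2$ if $\xi=0$ and $k\ge1$;
- $\Lambda U/2$ if $\xi=k=0$ and $\chi=1$;
- $\Lambda^8U/2$ if $\xi=1$.

By (5), the conditional mean of $V'$ is at most $V-U/4+5\underline s^2$. The PL condition gives $\Phi\le256\kappa H^2\le128\kappa U$, so $V\le129\kappa U$ and

$$EV_{n+1}\le\beta^{-2}EV_n+5\underline s_n^2.$$

Since $H_0\le s_0$, we have $V_0\le516L\Delta+2\underline s_0^2$. Unrolling, with $1/(\beta-1)=O(\kappa)$, yields

$$EV_n\le CL\Delta\beta^{-2n}+C\kappa\sigma_g^2\beta^{-n}/(m\theta).\tag{10}$$

**The transmitted estimates.** Only one depth signals at a time. By (1) and (7),

$$\frac1m\sum_i\|x_i(t)-z_n\|^2\le\frac{U_n}{8L^2}+\frac{32b\sigma_c^2}{T_n},$$

without the last term during Step 1. The left side dominates the consensus error. Smoothness also gives $f(x)-f^*\le2(f(z_n)-f^*)+L\|x-z_n\|^2$. Together with (10), this proves (3).

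Finally, let $T_n=\beta^n$ and $\theta\le1$. Stage $j$ lasts between $\beta^j$ and $5\beta^j+5bh$ iterations. For $t$ in stage $n$, the inequality $bh\log\beta^n\le\beta^n+bh\log(bh)$ gives

$$t\le C\kappa\big(\beta^n+bh\log(bh)\big).$$

Thus $\beta^n\ge ct/\kappa$ in the stated range, which proves (4). Since $t\ge\sum_{j<n}\beta^j$, the gradient count is at most $\theta(1+\beta t)+n+1$, and $n=O(\kappa\log t)$. ∎

If only the final estimate matters, the signalling can be much shorter.

*Corollary 1:* For $\epsilon\le\Delta/2$, Algorithm 1 reaches $\mathcal E\le\epsilon$ with

$$O\Big(\kappa\log\frac\Delta\epsilon+\frac{\kappa\sigma_g^2}{\mu m\epsilon}\Big)\ \text{gradients per node and}\ \ O\Big(\kappa h\log m\,\log\frac\Delta\epsilon\Big)\ \text{communication rounds.}$$

*Proof:* Take $T_j=1$ for all $j$, $n=\lceil\log(\Delta/\epsilon)/(2\log\beta)\rceil$ and $\theta=\beta^{-n}(1+\sigma_g^2/(\mu m\epsilon))$. By (3), the error at the start of stage $n$ is $O(\epsilon)$. The earlier stages use $4bhn$ rounds and at most $n+\theta\beta^n/(\beta-1)$ gradients per node. Rescale $\epsilon$ by a constant. ∎

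*Remark 1:* No amplification is involved, since the perturbation in (1) never exceeds $4\sigma_c$ in norm. If $\Delta$ is unknown, any positive $s_0\ge\underline s_0$ may be used. This changes only $V_0$, and hence only the $1/t^2$ term of (4).

*Remark 2:* Algorithm 1 needs more coordination than the method in [1]: a spanning tree, a common schedule, and knowledge of $L,\mu,\sigma_g,\sigma_c$. Computation is counted in gradients, as in [1]. The decoders use exhaustive search, and the absolute constants are large.

## IV. A Matching Lower Bound

*Theorem 2:* Let the graph be a path on $m\ge2$ nodes, and let $\kappa\ge C$ and $\epsilon\le c\Delta$. Suppose that a protocol achieves $\mathcal G(K)\le\epsilon$ on every instance of $\mathcal P(\Delta)$ with exact gradients. Then on one such instance

$$\sum_{t<K}\mathcal G(t)\ge c\,\kappa L\sigma_c^2\,\log m\,\log(\Delta/\epsilon).\tag{11}$$

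We first construct functions that force $\Omega(\kappa\log(\Delta/\epsilon))$ successive crossings of the path. We then construct noise that makes each crossing cost $\Omega(L\sigma_c^2\log m)$.

### A. The functions

Let $Q\ge1$ and $r^2=\exp(-1/Q)$. Split $x$ into $2N$ blocks $x^{(j)}\in\mathbb R^{d'}$, and write $y_j=x^{(j)}/r^j$. Let $u_1,\dots,u_{2N}$ be standard basis vectors of $\mathbb R^{d'}$.

Fix a smooth nonincreasing $\psi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put $\psi_0=1$, $\psi_j=\psi(\|y_j-u_j\|)$ and $\eta(a)=\pi+2\arctan a$, and define

$$P_j(x)=r^{2j}\psi_{j-1}\,\eta(\langle u_j,y_j\rangle),\qquad\phi(x)=\tfrac12\|x\|^2-\sum_{j=1}^{2N}P_j(x).$$

We say that $x$ *hits* $j$ if $\|y_j-u_j\|\le1/2$. A given point hits $j$ for at most one value of $u_j$. If $x$ does not hit $j$, then $P_{j+1}$ vanishes near $x$. Let $c_k$ be the point with $y_j=u_j$ for $j<k$ and $y_j=0$ otherwise.

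*Lemma 3:* The minimum $\phi^*$ of $\phi$ is attained, and the following hold.

1. $\phi-\phi^*\le CQ\|\nabla\phi\|^2$.
2. If $x$ hits no index above $N$, then $\phi(x)-\phi^*\ge r^{2N}(\phi(0)-\phi^*)/256$.
3. If $k\le N$ and $x$ hits no index above $k$, then $\phi(x)-\phi^*\ge\|x-c_k\|^2/100$.

*Proof:* Let $G_j(y)=\|y\|^2/2-\eta(\langle u_j,y\rangle)$. We have

$$a-\eta'(a)=(a-1)\frac{a^2+a+2}{a^2+1},$$

and the fraction lies in $[1/2,3]$. Hence $\langle\nabla G_j(y),y-u_j\rangle$ lies between $\frac12\|y-u_j\|^2$ and $3\|y-u_j\|^2$.

Let $x^*$ be the point with all $y_j=u_j$. Then $\phi(x)-\phi(x^*)=\sum_jr^{2j}\delta_j$, where

$$\delta_j=G_j(y_j)-G_j(u_j)+(1-\psi_{j-1})\eta(\langle u_j,y_j\rangle).$$

Integrating along a segment gives

$$\tfrac14\|y_j-u_j\|^2\le\delta_j\le\tfrac32\|y_j-u_j\|^2+2\pi(1-\psi_{j-1}).\tag{12}$$

Thus $x^*$ is the minimizer and $\phi(x)-\phi^*\ge\|x-x^*\|^2/4$.

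For part 1, write block $j$ of $\nabla\phi$ as $r^j\Gamma_j$. Since $\|\Gamma_j-y_j\|\le C$, we always have $\delta_j\le3\|\Gamma_j\|^2+C$. If $\psi_{j-1}=1$, then $\Gamma_j$ is $\nabla G_j(y_j)$ plus a nonnegative multiple of $y_j-u_j$, because $\psi'\le0<\eta$. In that case $\|\Gamma_j\|\ge\|y_j-u_j\|/2$ and $\delta_j\le6\|\Gamma_j\|^2$.

Let $J$ be the first index with $\|y_J-u_J\|>1/4$. If there is none, part 1 follows. Otherwise $\psi_{j-1}=1$ for all $j\le J$, and $\|\Gamma_J\|\ge1/8$. Part 1 then follows from $\sum_{j>J}r^{2j}\le Qr^{2J}\le64Q\|\nabla\phi\|^2$.

For part 2, let $S=\sum_{j=1}^{2N}r^{2j}$. By (12), $\phi(0)-\phi^*\le8S$, while $\phi(x)-\phi^*\ge\frac1{16}\sum_{j>N}r^{2j}\ge r^{2N}S/32$.

For part 3, $\|x^*-c_k\|^2\le4\sum_{j>k}r^{2j}\le16\|x-x^*\|^2$, so $\|x-c_k\|\le5\|x-x^*\|$. ∎

Let $m'=\lceil m/3\rceil$. The first $m'$ nodes form the *left group* and hold $\phi_i=\frac12\|x\|^2-\frac m{m'}\sum_{j\text{ odd}}P_j$. The last $m'$ nodes form the *right group* and hold the same expression with even $j$. All other nodes hold $\frac12\|x\|^2$.

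The average of the $\phi_i$ is $\phi$. Terms of equal parity involve disjoint blocks and have uniformly bounded Hessians. Hence every $\nabla\phi_i$ is $L_0$-Lipschitz for an absolute constant $L_0\ge72$. Moreover, $\|\nabla\phi_i(0)\|^2\le36r^2\le2L_0(\phi(0)-\phi^*)$.

Take $Q$ to be a sufficiently small constant multiple of $\kappa$, and set

$$N=\lfloor Q\log(\Delta/(2048\epsilon))\rfloor,\qquad f_i(x)=(L/L_0)\,\varsigma^2\phi_i(x/\varsigma).$$

Here $\varsigma$ is chosen so that $f(0)-f^*=\Delta$; it does not depend on the $u_j$. By Lemma 3, these functions meet the conditions of $\mathcal P(\Delta)$. We rescale $c_k$ and the notion of hitting accordingly, and draw the $u_j$ independently and uniformly.

### B. The noise

The two groups are separated by $\nu=m-2m'+1\ge m/6$ edges, labelled $1,\dots,\nu$ from left to right. All other edges are noiseless.

The noise simulates copies of the network. Take the tree in which every vertex has exactly one incident edge of each label $1,\dots,\nu$, and place a *replica* of the network at each vertex. One replica, $R_0$, is the actual network. Its neighbour along label $e$ is $R_e$. All replicas run the protocol with the same seed.

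A tree edge labelled $e$ carries a *switch* that controls network edge $e$ in its two replicas. A *straight* switch delivers messages without noise. If $x_i$ and $x_i'$ denote the estimates in the two replicas, put

$$\omega(t)=\sigma_c^{-2}\sum_{i\in e}\|x_i(t)-x_i'(t)\|^2.$$

A *crossed* switch has an independent lifetime $\Upsilon$, exponential with mean one. Let $X$ be the four messages on the edge, and let $X'$ be the same messages with the replicas exchanged. While the accumulated $\omega$, including the current iteration, is below $\Upsilon$, the switch delivers $X'$. At the first iteration where this fails, it delivers $X-(X'-X)/(\exp(\omega)-1)$ and becomes straight.

Given the entire past, a crossed switch survives an iteration with probability $\exp(-\omega)$. The noise on each link therefore has mean zero and second moment $\|x_i-x_i'\|^2/(\exp(\omega)-1)\le\sigma_c^2$. It is zero if $\omega=0$. Thus Assumption 4 holds. Each message depends on finitely many replicas, so the construction is well defined.

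Time is divided into phases $k=1,\dots,N$, the first starting at iteration $0$. At the start of phase $k$:

- Every replica receives a copy of the node histories of $R_0$.
- Every switch is independently reset to straight or crossed, each with probability $1/2$, with a fresh lifetime and an accumulated $\omega$ of zero.
- Each simulated replica is given only the terms $P_1,\dots,P_k$, with its own independent copy of $u_k$.

The phase ends with the first of its iterations, $\tau_0$, after which all switches of $R_0$ are straight. After phase $N$, all links are noiseless.

We also consider the *ideal process*, in which $R_0$ too uses only $P_1,\dots,P_k$ during phase $k$. In this process $u_k$ is independent of the earlier phases. Given those phases, the system is therefore invariant in law under label-preserving automorphisms of the tree.

Fix a phase $k$ of the ideal process. For the analysis, continue its dynamics indefinitely, and define $\tau_e$ for $R_e$ as $\tau_0$ was defined for $R_0$. Let

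$$A_e=\sigma_c^{-2}\sum_{t\le\min\{\tau_0,K-1\}}\ \sum_{i\in e}\|x_i(t)-c_k\|^2,$$

computed in $R_0$. Sums over time begin at the start of the phase. If the phase never starts, they are empty and the stopping times are infinite. Set $\lambda=\frac14\log\nu$ if $\nu\ge48^4$, and $\lambda=\frac14$ otherwise. In both cases $\lambda\ge c\log m$.

*Lemma 4:* If $P(\tau_0<K)\ge3/4$, then $\sum_eP(A_e\ge\lambda/4)\ge\nu/32$.

*Proof:* Let $Y_e$ be the $\omega$ accumulated by switch $e$ of $R_0$ through iteration $\min\{\tau_0,\tau_e,K-1\}$. Then $Y_e\le2A_e+2A_e'$, where $A_e'$ is the counterpart of $A_e$ in $R_e$ and has the same law. It thus suffices to prove

$$\sum_eP(Y_e\ge\lambda)\ge\nu/16.\tag{13}$$

Suppose first that $\nu<48^4$. If switch $e$ starts crossed and $\tau_0<K$, then $Y_e\ge\Upsilon$. Hence $P(Y_e\ge\frac14)\ge\frac12\exp(-\frac14)-\frac14>\frac18$.

Now let $\nu\ge48^4$. Call $e$ *cheap* if its switch starts straight, $\tau_0<K$, and the switch accumulates at most $\lambda$ through $\tau_0$. Let $Z$ count the cheap edges. By the symmetry exchanging $R_0$ and $R_e$,

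$$P(e\text{ starts straight},\ \tau_0\le\tau_e,\ \tau_0<K)\ge\tfrac12\big(\tfrac12-\tfrac14\big)=\tfrac18.$$

On this event, either $Y_e\ge\lambda$ or $e$ is cheap. Therefore

$$\sum_eP(Y_e\ge\lambda)\ge\nu/8-EZ.\tag{14}$$

To bound $EZ$, note that removing switch $e$ of $R_0$ leaves four *clusters*. These are the parts of $R_0$ and $R_e$ on either side of edge $e$, each with all the replicas attached to it through other switches.

Fix $e<e'$. Let $\mathcal S^=$ be the system with these two switches of $R_0$ held straight forever, and $\mathcal S^\times$ the system with both held crossed forever. In either system, let $F$ be the following event: the switches of $R_0$ strictly between $e$ and $e'$ are all straight after some iteration, and through the first such iteration each of $e,e'$ accumulates at most $\lambda$.

Exchange the two left clusters of switch $e$, and also the two right clusters of switch $e'$. These four clusters are disjoint, and exchanged clusters carry identically distributed independent data. The relabelling turns $\mathcal S^=$ into $\mathcal S^\times$. It preserves the switches between $e$ and $e'$, as well as the values of $\omega$ at $e$ and $e'$. Hence $F$ has the same probability $p_F$ in both systems.

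Both edges are cheap with probability at most $p_F/4$. On the other hand, suppose that both switches start crossed with lifetimes above $\lambda$, and that $F$ occurs in $\mathcal S^\times$. This has probability $\exp(-2\lambda)p_F/4$. It implies that at some time $e$ and $e'$ are *consecutive* crossed switches of $R_0$. Thus

$$P(e,e'\text{ both cheap})\le\sqrt\nu\;P(e,e'\text{ are ever consecutive crossed switches}).$$

At most $2\nu$ pairs are ever consecutive, because there are at most $\nu$ initially and each straightening creates at most one more. Summing over pairs gives $E[Z(Z-1)]\le4\nu^{3/2}$. Hence $EZ\le3\nu^{3/4}\le\nu/16$, and (14) gives (13). ∎

### C. Proof of Theorem 2

Call the ideal process *bad* if, at an iteration $t\le K$ of some phase $k$, either

- an estimate in $R_0$ hits an index above $k$, or
- an estimate in the group of $R_0$ that does not hold $P_k$ hits $k$.

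The estimates in phase $k$ are independent of $u_j$ for $j>k$. For a given $k$, the first event therefore has probability at most $2Nm(K+1)/d'$.

For the second event, at every iteration of the phase after its first, some switch $e$ of $R_0$ has so far remained crossed. The estimates then agree with those of the system in which $e$ is held crossed forever. In that system, the two groups of $R_0$ belong to components that do not interact. The estimates of the group not holding $P_k$ are therefore independent of $u_k$. A union bound over $e$ gives probability at most $\nu m(K+1)/d'$.

Choose $d'$ so large that $P(\text{bad})\le1/64$. Outside the bad event, every term omitted from $R_0$ vanishes near the points where it would be evaluated. By induction on $t$, the actual and ideal processes then agree at all iterations $t\le K$ of the $N$ phases.

Suppose that the ideal process is not bad and that phase $N$ does not end before iteration $K$. By part 2 of Lemma 3, every $x_i(K)$ has optimality gap at least $8\epsilon$. Since $\mathcal G(K)\le\epsilon$, this has probability at most $1/8$. Every phase therefore satisfies the hypothesis of Lemma 4, which gives

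$$\sum_eE[A_e\mathbf 1_{\text{not bad}}]\ge\frac\lambda4\Big(\frac\nu{32}-\frac\nu{64}\Big)=\frac{\lambda\nu}{256}.$$

Outside the bad event, part 3 of Lemma 3 gives $f(x_i(t))-f^*\ge cL\|x_i(t)-c_k\|^2$ during phase $k$. Each node lies on at most two edges. Summing over the phases and averaging over the $u_j$, we obtain

$$E_u\sum_{t<K}\mathcal G(t)\ge cL\sigma_c^2N\lambda\,\nu/m.$$

Since $N\ge c\kappa\log(\Delta/\epsilon)$, $\lambda\ge c\log m$ and $\nu\ge m/6$, some choice of the $u_j$ satisfies (11). ∎

### D. The optimal rate

For the gradient noise, we use [8, Th. 3.1] with moment order two. It states that, for $\kappa\ge C$, $\epsilon\le c\Delta$ and sufficiently large dimension, any randomized gradient-only method needs

$$\Omega\big(\kappa\log(\Delta/\epsilon)+\kappa\sigma_g^2/(\mu\epsilon)\big)\tag{15}$$

oracle calls to guarantee expected gap at most $\epsilon$ for all $L$-smooth $\mu$-PL functions with initial gap at most $\Delta$ and all unbiased oracles of variance at most $\sigma_g^2$. One machine can simulate a network with identical $f_i$ and output a random node's estimate. Thus (15) also bounds the total number of gradients in our setting, and the gradient count of Corollary 1 is optimal as $\epsilon\to0$ when $\sigma_g>0$.

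*Corollary 2:* Let $\kappa\ge C$ and $\theta\in(0,1]$, and let $\mathcal E^*(t)$ be the supremum of $\mathcal E(t)$ over $\mathcal P(\Delta)$. Consider all protocols for which $\mathcal E^*(t)$ is finite for every $t$ and, for all large $t$, each node computes at most $\theta t$ gradients in $t$ iterations. On the path,

$$\inf_{\text{protocols}}\ \limsup_{t\to\infty}\ t\,\mathcal E^*(t)=\Theta\left(\frac{\kappa\sigma_g^2}{\mu m\theta}+\kappa L\sigma_c^2\log m\right).$$

The upper bound holds on every connected graph.

*Proof:* The upper bound is Theorem 1 with parameter $\theta/3$. Conversely, suppose that the limit superior is less than $a$. For large $K$, the protocol has accuracy $\epsilon=a/K$, and $\sum_{t<K}\mathcal E^*(t)\le(a+o(1))\log K$. Letting $K\to\infty$ in (11) gives $a\ge c\kappa L\sigma_c^2\log m$. Applying (15) to the at most $m\theta K$ gradients gives $a\ge c\kappa\sigma_g^2/(\mu m\theta)$. ∎

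## V. Conclusion and Future Work

For PL functions, we determined up to absolute constants the best rate that can be sustained at all iterations on worst-case networks whose nodes exchange noisy estimates. The same algorithm removes the logarithm from the gradient complexity of [1] and makes the number of communication rounds logarithmic in $1/\epsilon$.

The lower bound uses a path, a large dimension, and noise that depends on the history and the protocol's seed, as Assumption 4 permits. Better coefficients may be possible on well-connected graphs or under independent Gaussian noise. Determining them, and attaining Theorem 1 with efficient decoding, are left open.
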